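\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,width=145mm,top=35mm,bottom=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{center}
{\Large\bfseries Forward Performance Processes in Stochastic Factor Models and a Short Proof of Widder's Theorem under a Uniform Harnack Condition\par}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript

\vspace{0.8cm}
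\textbf{Abstract}
\end{center}
We revisit the theorem of Avanesyan, Shkolnikov and Sircar \cite[Theorem 2.11]{ASS18}, which describes the local forward performance processes of separable power factor form, in models with eigenvalue equality (EVE) correlation, by mixtures of positive eigenfunctions. As stated in the 2018 preprint, the theorem is false: its uniqueness and necessity assertions both fail for a Jacobi factor process. We show that, under the assumptions of that preprint, it holds if and only if the associated linear parabolic equation satisfies a uniform restricted Harnack inequality. This includes uniformly elliptic operators with bounded coefficients on $\rr^k$. The proof is short and uses no Choquet theory. Expanding the square of one positive operator shows that positive solutions are completely monotone in time, up to an exponential factor. Bernstein's theorem then gives the representation, and a moment bound gives uniqueness.

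\section{Introduction}

This paper concerns the description of forward investment criteria in markets whose coefficients are driven by a diffusion of observable factors. Our aim is to prove the main theorem of \cite{ASS18} by a simpler route, in every case in which that theorem is true.

\medskip

In Merton's problem \cite{Mer69} a utility function is prescribed at a fixed future date. \emph{Forward performance processes} (FPPs), due to Musiela and Zariphopoulou \cite{MZ07} and to Henderson and Hobson \cite{HH07}, start instead from today's utility function and propagate it in a time-consistent way. In a factor model this leads to a non-linear parabolic equation with data at the ``wrong'' end of the time axis. For power utilities, the distortion transformation of Zariphopoulou \cite{Zar01}, extended in \cite{ASS18} to several factors with eigenvalue equality (EVE) correlation, turns it into a linear equation
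\begin{equation}\label{eq:pde}
\partial_t u+\LL u=0\quad\text{on}\quad[0,\infty)\times D.
\end{equation}
Here $\LL$ is an elliptic operator on the state space $D\subseteq\rr^k$ of the factors.

\medskip

Widder \cite{Wid63} proved for the Laplacian on the whole space that the positive solutions of \eqref{eq:pde} are mixtures of functions $e^{-t\zeta}\psi(y)$ with $\psi>0$ and $\LL\psi=\zeta\psi$. Nadtochiy and Tehranchi \cite[Theorem 3.12]{NT17} obtained this for uniformly elliptic operators on $\rr^k$. In \cite[Theorem 3.4]{ASS18} it is asserted for locally uniformly elliptic operators on arbitrary domains, and the description of FPPs in \cite[Theorem 2.11]{ASS18} is deduced from there.

\medskip

The proofs we know for variable coefficients follow Kor\'anyi and Taylor \cite{KT85} and Pinchover \cite{Pin88}. They start from the bound $u(s,y)\le M(s)\,u(0,y)$, with $M(s)$ independent of $u$ and $y$, which Murata \cite{Mur93} calls the uniform restricted parabolic Harnack inequality. One topologizes the cone of non-negative solutions, identifies its extreme rays by means of this bound, applies Choquet's theorem, and disintegrates the resulting measure on a function space. The most concise account we know is Mosconi's \cite[Proposition 2.1 and Lemma 2.3]{Mos19}, for the heat equation on manifolds. The work closest to ours is that of Lin and Zhang \cite{LZ19}, to whom the use of Bernstein's theorem in this problem is due. They obtain the required monotonicity in time from the Li--Yau estimate when the Ricci curvature is non-negative. Under the uniform Harnack inequality alone they obtain it from Choquet theory \cite[Remark 2.1 of the arXiv version]{LZ19}.

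\medskip

The assumptions of \cite{ASS18} do not imply the uniform Harnack inequality, and \emph{the theorem as stated there is false} (Proposition \ref{prop:counter}).\footnote{Our numbering and our counterexample refer to the arXiv version of May 2018. A revised version was published as \cite{ASS20}. We recall that it assumes uniform ellipticity and bounded coefficients after a change of coordinates mapping $D$ onto $\rr^k$, but we have not been able to check its text. A hypothesis of that kind is covered by Proposition \ref{prop:suff}.} Our main result, Theorem \ref{thm:main}, proves its existence assertions under the original assumptions. It proves the remaining assertions under the uniform Harnack inequality, and shows that this inequality is necessary for the theorem to hold. Thus no valid case is lost.

\medskip

The simplification comes from one observation. If $T_s$ is the time shift and $M(s)$ is the best Harnack constant, then $M(s)-T_s$ preserves non-negative solutions. Expanding its square gives $M(s)^2\le M(2s)$, and hence $\partial_tu\le cu$ (Proposition \ref{prop:key}). This opens the route through Bernstein's theorem without a gradient estimate of Li--Yau type, extreme rays, or measures on function spaces. We get uniqueness by reading the moments of the mixing measure off the initial datum. This replaces the auxiliary Cauchy problem, the Feynman--Kac formula, the gluing argument and the extra integrability hypothesis of \cite[Theorem 2.14 and Corollary 2.16]{ASS18}. From the theory of partial differential equations we use only textbook local estimates, and we use no result of \cite{ASS18} or \cite{NT17}.

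\medskip

Section \ref{sec:main} contains the model and the statements. Theorem \ref{thm:main} is proved in Section \ref{sec:proof}. Section \ref{sec:disc} examines the hypotheses and gives the counterexample.

\section{Main results}\label{sec:main}

\subsection{Model}

We work in the setting of \cite{ASS18}. The market has a bank account with zero interest, $n$ stocks $S$, and a factor process $Y$ in a domain (a connected open set) $D\subseteq\rr^k$:
\begin{align}
\frac{\dd S^i_t}{S^i_t}&=\mu_i(Y_t)\,\dd t+\sum_{j=1}^{d_W}\sigma_{ji}(Y_t)\,\dd W^j_t,\quad i=1,\dots,n,\\
\dd Y_t&=\alpha(Y_t)\,\dd t+\kappa(Y_t)^T\dd B_t,\qquad B_t=\rho^TW_t+A^TW^\perp_t.\label{eq:Y}
\end{align}
Here $W$ and $B$ are standard Brownian motions of dimensions $d_W$ and $d_B$, $W^\perp$ is a standard Brownian motion independent of $W$, and $\rho$, $A$ are constant matrices. The filtration $(\mathcal F_t)$ is the one generated by $(S,Y)$.

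\begin{assumption}\label{as:model}
The coefficients $\mu$ and $\sigma$ are continuous, \eqref{eq:Y} has a unique weak solution with values in $D$, and for each $y\in D$ the range of $\sigma(y)$ contains the columns of $\rho$.
\end{assumption}

Put $\lambda=(\sigma^T)^+\mu$, where $+$ denotes the Moore--Penrose inverse. A progressively measurable portfolio $\pi$ is \emph{admissible} if, with $\theta_t=\sigma(Y_t)\pi_t$, both $|\theta_t|^2$ and $|\theta_t^T\lambda(Y_t)|$ are almost surely locally integrable on $[0,\infty)$. Its wealth process solves
\begin{equation}
\dd X^\pi_t=X^\pi_t\,\theta_t^T\big(\lambda(Y_t)\,\dd t+\dd W_t\big),\qquad X_0^\pi=x>0.
\end{equation}

\begin{definition}\label{def:fpp}
A progressively measurable random field $U_t(x)$, $t\ge0$, $x>0$, is a \emph{local FPP} if
\begin{enumerate}[(i)]
\item almost surely, every $U_t(\cdot)$ is increasing and strictly concave;
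\item $U_t(X^\pi_t)$ is a local supermartingale for every admissible $\pi$;
\item $U_t(X^{\pi}_t)$ is a local martingale for some admissible $\pi$, which is then called optimal.
\end{enumerate}
\end{definition}

\subsection{FPPs of separable power factor form}

The EVE condition of \cite{ASS18} reads as follows.

\begin{assumption}\label{as:eve}
There is a $p\in[0,1]$ with $\rho^T\rho=pI_{d_B}$.
\end{assumption}

Fix $\gamma\in(0,\infty)\setminus\{1\}$, and set $\Gamma=\frac{1-\gamma}{\gamma}$ and $q=\frac1{1+\Gamma p}>0$. A random field has \emph{separable power factor form} if it equals
\begin{equation}\label{eq:form}
U^u_t(x)=\gamma^\gamma\frac{x^{1-\gamma}}{1-\gamma}\,u(t,Y_t)^q
\end{equation}
for a positive $u\in C^{1,2}([0,\infty)\times D)$. Its \emph{initial datum} is the function $h=u(0,\cdot)$ on $D$. These are the conventions of \cite[Proposition 3.3]{ASS18}, where $u^q$ is called $g$. Section \ref{sec:pos} shows that the positivity requirement excludes no local FPP.

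\subsection{Characterizing the FPPs}

The operator in \eqref{eq:pde} is
\begin{equation}\label{eq:L}
\LL=\frac12\sum_{i,j=1}^ka_{ij}(y)\,\partial_{y_iy_j}+\sum_{i=1}^kb_i(y)\,\partial_{y_i}+P(y),
\end{equation}
with $a=\kappa^T\kappa$, $b=\alpha+\Gamma\kappa^T\rho^T\lambda$ and $P=\frac{\Gamma}{2q}|\lambda|^2$.

\begin{assumption}\label{as:L}
The coefficients $a$, $b$, $P$ are bounded on $D$ and locally $\eta$-H\"older continuous for some $\eta\in(0,1)$, and $a$ is uniformly positive definite on compact subsets of $D$.
\end{assumption}

Fix $y_0\in D$. Let $C_{\LL-\zeta}(D)$ consist of the positive $\psi\in C^{2,\eta}_{\mathrm{loc}}(D)$ with $\LL\psi=\zeta\psi$ and $\psi(y_0)=1$, and let $\Sp=\{\zeta\in\rr:C_{\LL-\zeta}(D)\neq\emptyset\}$.

\begin{definition}
A \emph{pairing} $(\Psi,\nu)$ consists of a non-zero finite positive Borel measure $\nu$ on $\Sp$ and a selection $\Psi(\zeta,\cdot)\in C_{\LL-\zeta}(D)$, $\zeta\in\Sp$, that is $\nu$-Bochner integrable. The latter means that each $\Psi(\cdot,y)$ is $\nu$-measurable and that $\int\sup_K\Psi(\zeta,\cdot)\,\nu(\dd\zeta)<\infty$ for all compact $K\subset D$. We identify selections that agree for $\nu$-almost every $\zeta$. We write
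\begin{equation}\label{eq:mix}
u_{\Psi,\nu}(t,y)=\int_\Sp e^{-t\zeta}\,\Psi(\zeta,y)\,\nu(\dd\zeta)
\end{equation}
and say that the pairing \emph{represents} the function $h=u_{\Psi,\nu}(0,\cdot)$.
\end{definition}

Unless another time interval is specified, a \emph{solution} is a function in $C^{1,2}([0,\infty)\times D)$ that satisfies \eqref{eq:pde}. The uniform restricted Harnack inequality is the following property of $\LL$ on $D$.
\begin{itemize}
\item[(H)] For every $s>0$ there is an $M<\infty$ such that $u(s,y)\le M\,u(0,y)$ for all positive solutions $u$ and all $y\in D$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:model}, \ref{as:eve} and \ref{as:L} hold.
\begin{enumerate}[(i)]
\item For every pairing $(\Psi,\nu)$,
\begin{equation}\label{eq:fpp}
U_t(x)=\gamma^\gamma\frac{x^{1-\gamma}}{1-\gamma}\bigg(\int_\Sp e^{-t\zeta}\,\Psi(\zeta,Y_t)\,\nu(\dd\zeta)\bigg)^q
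\end{equation}
is a local FPP of separable power factor form. The equation
\begin{equation}\label{eq:opt}
\sigma(Y_t)\pi^*_t=\frac1\gamma\bigg(\lambda(Y_t)+q\rho\kappa(Y_t)\frac{\int_\Sp e^{-t\zeta}\,\nabla_y\Psi(\zeta,Y_t)\,\nu(\dd\zeta)}{\int_\Sp e^{-t\zeta}\,\Psi(\zeta,Y_t)\,\nu(\dd\zeta)}\bigg)
\end{equation}
has a progressively measurable solution, and every such solution is admissible and optimal.
\item Suppose that \emph{(H)} holds. Then a function $h:D\to(0,\infty)$ is the initial datum of a local FPP of separable power factor form if and only if it is represented by a pairing. In that case the local FPP is unique and is given by \eqref{eq:fpp}.
\item Conversely, if the conclusions of (ii) hold for all $h$, then \emph{(H)} holds.
\end{enumerate}
\end{theorem}

The three assumptions are those of \cite[Theorem 2.11]{ASS18}, and the conclusions of (i) and (ii) together are its conclusions. That theorem is therefore true precisely when (H) holds.

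\subsection{Verifying the Harnack condition}

Condition (H) is automatic when the operator is uniformly elliptic in suitable coordinates.

\begin{proposition}\label{prop:suff}
Let Assumption \ref{as:L} hold, and suppose that there is a $\Lambda<\infty$ with the following property. Each $y\in D$ has a neighborhood in $D$ that is mapped onto the unit ball by a $C^2$-diffeomorphism sending $y$ to $0$, and in these coordinates the coefficients of $\LL$ are bounded by $\Lambda$ and $a\ge\Lambda^{-1}I_k$. Then \emph{(H)} holds. In particular, it holds if $\LL$ is uniformly elliptic with bounded coefficients on $D=\rr^k$, or becomes so under a $C^2$-diffeomorphism of $D$ onto $\rr^k$.
\end{proposition}

Without a condition of this kind, two separate assertions can fail.

\begin{proposition}\label{prop:counter}
There is a one-factor model satisfying Assumptions \ref{as:model}, \ref{as:eve} and \ref{as:L} in which
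\begin{enumerate}[(i)]
\item two different local FPPs of separable power factor form have the same initial datum, and this datum is represented by a pairing;
\item the initial datum of a third such local FPP is not represented by any pairing.
\end{enumerate}
\end{proposition}

\section{Proof of Theorem \ref{thm:main} and of Widder's theorem}\label{sec:proof}

\subsection{Preliminaries on local estimates}

We use three classical estimates, all valid under Assumption \ref{as:L}. Write $Q_r(t,y)=[t,t+r^2]\times\{z:|z-y|\le r\}$.

\medskip\noindent
\emph{Interior Schauder estimate} (\cite[Chapter 3]{Fri64}, \cite[Chapters IV and V]{Lie96}). For every compact $K\subset D$ there are $r_0,C>0$ such that all solutions $v$ satisfy
\begin{equation}\label{eq:schauder}
\big(r|\nabla_yv|+r^2|\nabla_y^2v|+r^2|\partial_tv|\big)(t,y)\le C\sup_{Q_r(t,y)}|v|,\qquad t\ge0,\ y\in K,\ r\le r_0.
\end{equation}
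The local parabolic $\eta$-H\"older norms of these derivatives are likewise bounded by local suprema of $|v|$. By the Arzel\`a--Ascoli theorem this has the following consequence, for $J=[0,\infty)$ and for $J=(0,\infty)$.
\begin{itemize}
\item[(C)] A locally bounded sequence of solutions on $J\times D$ that converges on a dense set converges everywhere. Its limit is a solution on $J\times D$, of class $C^{2,\eta}_{\mathrm{loc}}$ in $y$.
\end{itemize}
The shifts $T_sv(t,y)=v(t+s,y)$, $s\ge0$, of a solution $v$ are solutions. Applying (C) to difference quotients, we see that \emph{$\partial_tv$ is a solution as well}.

\medskip\noindent
\emph{Local Harnack inequality} (\cite{KrS80}, \cite[Chapter VII]{Lie96}). Consider an operator of the form \eqref{eq:L} on a bounded domain $G$, with coefficients bounded by $\Lambda$ and $a\ge\Lambda^{-1}I_k$. For $z\in G$ and compact $\KK\subset(0,\infty)\times G$, all non-negative solutions $v$ on $[0,\infty)\times G$ satisfy
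\begin{equation}\label{eq:harnack}
\sup_\KK v\le C\,v(0,z),
\end{equation}
where $C=C(\Lambda,G,z,\KK)$. By passing to a subdomain, we may use \eqref{eq:harnack} on $D$ with $C=C(\LL,z,\KK)$.

\medskip\noindent
\emph{Local maximum principle} (\cite[Theorem 9.20]{GT01}). For $c\in\rr$ and compact $K\subset D$ there are a compact $K'\subset D$ and a $C<\infty$ such that
\begin{equation}\label{eq:locmax}
\sup_K\psi\le C\int_{K'}\psi(y)\,\dd y\quad\text{whenever}\quad 0\le\psi\in C^2(D),\ \ (\LL+c)\psi\ge0.
\end{equation}

\subsection{Reduction to the linear equation}

The next proposition is the linearization of \cite{Zar01} and \cite{ASS18}, carried out directly in It\^o's formula. Since $a$, $P$ and $b$ are bounded, so are $\kappa$, $\lambda$ and $\alpha$. The support theorem for non-degenerate diffusions \cite{SV72}, applied up to the exit from relatively compact subdomains, therefore shows that $Y_t$ has \emph{full support}: for $t>0$ its law charges every non-empty open subset of $D$. In particular, the random field $U^u$ determines $u$.

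\begin{proposition}\label{prop:ito}
Let Assumptions \ref{as:model}, \ref{as:eve} and \ref{as:L} hold, and let $u\in C^{1,2}([0,\infty)\times D)$ be positive. Put $\xi=\kappa\nabla_yu/u$ and $\theta^*=(\lambda+q\rho\xi)/\gamma$. Then $U^u$ is a local FPP if and only if $u$ is a solution. In that case, progressively measurable $\pi^*$ with $\sigma(Y_t)\pi_t^*=\theta^*(t,Y_t)$ exist, and all of them are admissible and optimal.
\end{proposition}

\begin{proof}
The range of $\sigma$ contains $\lambda$ and the columns of $\rho$, so $\pi^*=\sigma^+\theta^*$ satisfies $\sigma\pi^*=\theta^*$. Every such $\pi^*$ is admissible, because $\theta^*$ is locally bounded.

Let $\pi$ be admissible, let $\theta=\sigma\pi$, and let $\LL_Y$ be the generator of $Y$. By It\^o's formula, the drift of $U^u_t(X^\pi_t)$ is $U^u_t(X^\pi_t)$ times
\[
q\,\frac{\partial_tu+\LL_Yu}{u}+\frac{q(q-1)}2|\xi|^2+\frac{\gamma(1-\gamma)}2\big(|\theta^*|^2-|\theta-\theta^*|^2\big).
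\]
Assumption \ref{as:eve} gives $\frac{\gamma(1-\gamma)}2|\theta^*|^2=\frac\Gamma2|\lambda|^2+q\Gamma\lambda^T\rho\xi+\frac{\Gamma pq^2}{2}|\xi|^2$. The terms in $|\xi|^2$ cancel because $q-1+\Gamma pq=0$. Hence the drift equals
\begin{equation}
\gamma^\gamma(X_t^\pi)^{1-\gamma}u^q\Big(R-\frac\gamma2|\theta-\theta^*|^2\Big),\qquad R=\frac q{1-\gamma}\,\frac{\partial_tu+\LL u}{u},
\end{equation}
with all functions evaluated at $(t,Y_t)$. The local martingale part is continuous and $(\mathcal F_t)$-adapted, so it is an $(\mathcal F_t)$-local martingale.

If $R\equiv0$, then $U^u$ is a local FPP and each $\pi^*$ is optimal. Conversely, let $U^u$ be a local FPP. The supermartingale property for $\pi^*$ gives $R(t,Y_t)\le0$, and the martingale property for an optimal portfolio gives $R(t,Y_t)\ge0$, both $\dd t\times\dd\mathbb P$-almost everywhere. Since $R$ is continuous and $Y_t$ has full support, $R\equiv0$.
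\end{proof}

\subsection{Widder's theorem}

Let $\HH$ be the set of non-negative solutions. The following proposition is the step that replaces Choquet theory. Its algebra parallels the identity $\|T^2\|=\|T\|^2$ in ordered algebras whose identity is an order unit (cf.\ \cite{Kad51}). We have not seen it applied to parabolic equations.

\begin{proposition}\label{prop:key}
Suppose that \emph{(H)} holds and that a positive solution exists. Then there is a $c\in\rr$ such that $\partial_tv\le cv$ for all $v\in\HH$.
\end{proposition}

\begin{proof}
By adding small multiples of a positive solution, we extend (H) to $\HH$. As $\HH$ is shift invariant, there is a least $M(s)\in(0,\infty)$ such that $T_sv\le M(s)v$ on $[0,\infty)\times D$ for all $v\in\HH$. The operator $M(s)-T_s$ maps $\HH$ into itself, and therefore so does its square. Thus, for $v\in\HH$,
\[
2M(s)\,T_sv\le M(s)^2v+T_{2s}v\le\big(M(s)^2+M(2s)\big)v.
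\]
By minimality, $2M(s)^2\le M(s)^2+M(2s)$, that is, $M(s)^2\le M(2s)$. With $c=\log M(1)$ it follows that $T_sv\le e^{cs}v$ for $s=2^{-j}$, $j\ge0$. Subtract $v$, divide by $s$, and let $j\to\infty$.
\end{proof}

\begin{theorem}\label{thm:widder}
Let Assumption \ref{as:L} hold.
\begin{enumerate}[(i)]
\item There is a $c_0\ge0$ with $\Sp\subset[-c_0,\infty)$. For every pairing, $u_{\Psi,\nu}$ is a positive solution, and its gradient may be computed under the integral sign.
\item A function $h$ is represented by at most one pairing, and that pairing satisfies
\begin{equation}\label{eq:moments}
\int_\Sp(\zeta+c_0)^j\,\Psi(\zeta,y)\,\nu(\dd\zeta)=\big((\LL+c_0)^jh\big)(y),\qquad j\ge0,\ y\in D.
\end{equation}
\item If \emph{(H)} holds, then every positive solution equals $u_{\Psi,\nu}$ for some pairing.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i).} If $\psi\in C_{\LL-\zeta}(D)$, then $e^{-t\zeta}\psi(y)$ is a solution. So \eqref{eq:harnack} with $z=y_0$ and $\KK=\{(1,y_0)\}$ gives $e^{-\zeta}\le C$, which bounds $\Sp$ from below. By \eqref{eq:schauder}, on each compact subset of $[0,\infty)\times D$ this solution and its derivatives $\partial_t$, $\nabla_y$, $\nabla_y^2$ are bounded by $C\sup_{K}\psi$, with a compact $K\subset D$ and a constant $C$ independent of $\zeta$ and $\psi$. Bochner integrability now lets us differentiate \eqref{eq:mix} by dominated convergence.

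\medskip\noindent
\emph{(ii).} Let $u=u_{\Psi,\nu}$ and $h=u(0,\cdot)$. The functions $u_j=(c_0-\partial_t)^ju$ are solutions, so $u_j=(\LL+c_0)^ju$. For $t>0$,
\[
e^{-c_0t}u_j(t,y)=\int_\Sp(\zeta+c_0)^je^{-t(\zeta+c_0)}\,\Psi(\zeta,y)\,\nu(\dd\zeta),
\]
and monotone convergence as $t\downarrow0$ gives \eqref{eq:moments}.

Fix $y$, a closed ball $K\subset D$ centered at $y$, and an $r\le r_0$ smaller than its radius. By \eqref{eq:schauder}, every solution $v$ satisfies $|(c_0-\partial_t)v|(t,z)\le C_1j^2\sup_{Q_{r/j}(t,z)}|v|$ for $z\in K$ and $j\ge1$, where $C_1=c_0+C/r^2$. Using this $j$ times, as in the usual proof of Gevrey regularity in time, we get
\[
m_j:=u_j(0,y)\le(C_1j^2)^j\sup_{Q_r(0,y)}u,\qquad\text{so that}\qquad\sum_{j\ge1}m_j^{-1/(2j)}=\infty.
\]
This is Carleman's condition, under which at most one measure on $[0,\infty)$ has the moments $m_j$ \cite[Theorem 4.3]{Sch17}. By \eqref{eq:moments}, $h$ therefore determines $\Psi(\zeta,y)\,\nu(\dd\zeta)$ for each $y$. Taking $y=y_0$ determines $\nu$. Taking $y$ in a countable dense set then determines $\Psi(\zeta,\cdot)$ for $\nu$-almost every $\zeta$.

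\medskip\noindent
\emph{(iii).} Let $u$ be a positive solution. By Proposition \ref{prop:key}, $c-\partial_t$ maps $\HH$ into itself, so
\[
(-\partial_t)^j\big(e^{-ct}u\big)=e^{-ct}(c-\partial_t)^ju\ge0,\qquad j\ge0.
\]
Bernstein's theorem \cite[Theorem 1.4]{SSV12} says that a continuous function $F$ on $[0,\infty)$ with $(-1)^jF^{(j)}\ge0$ on $(0,\infty)$ for all $j\ge0$ is the Laplace transform of a finite positive measure on $[0,\infty)$. Hence there are finite positive measures $\nu_y$ on $[-c,\infty)$ with
\begin{equation}\label{eq:bern}
u(t,y)=\int e^{-t\zeta}\,\nu_y(\dd\zeta).
\end{equation}
Set $\nu=\nu_{y_0}$. We show that the densities $\dd\nu_y/\dd\nu$ are the required eigenfunctions.

\smallskip
For a bounded Borel function $f$ on $[-c,\infty)$, let $u_f(t,y)=\int f(\zeta)e^{-t\zeta}\,\nu_y(\dd\zeta)$. The $f$ for which $u_f$ is a solution form a vector space. It contains the multiplicative family $f=e^{-s\zeta}$, $s\ge0$, for which $u_f=T_su$. It is closed under bounded pointwise limits by (C), since $|u_f|\le u\sup|f|$. By the monotone class theorem it contains every bounded Borel $f$. In particular, $u_I:=u_{\mathbf 1_I}\in\HH$ for Borel sets $I$, and \eqref{eq:harnack} gives
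\begin{equation}\label{eq:piece}
\sup_\KK u_I\le C_\KK\,u_I(0,y_0)=C_\KK\,\nu(I)\quad\text{for compact }\KK\subset(0,\infty)\times D.
\end{equation}
It follows that $\nu_y\ll\nu$ for every $y$.

\smallskip
For $\zeta\in\operatorname{supp}\nu$ put $I_j=[\zeta-\frac1j,\zeta+\frac1j]$ and $\psi_j(\zeta,y)=\nu_y(I_j)/\nu(I_j)$. By the differentiation theorem for measures on $\rr$ \cite[Theorem 2.12]{Mat95}, for each $y$ the functions $\psi_j(\cdot,y)$ converge $\nu$-almost everywhere to $\dd\nu_y/\dd\nu$. So the Borel set $Z$ of those $\zeta\in\operatorname{supp}\nu$ at which they have a finite limit for all $y\in D\cap\mathbb Q^k$ has full $\nu$-measure. Fix $\zeta\in Z$. The solutions $v_j=u_{I_j}/\nu(I_j)$ satisfy
\[
e^{-t/j}\,v_j(t,y)\le e^{-t\zeta}\,\psi_j(\zeta,y)\le e^{t/j}\,v_j(t,y),
\]
so they converge on a dense subset of $(0,\infty)\times D$. They are locally bounded on $(0,\infty)\times D$ by \eqref{eq:piece}. By (C), the limit $\Psi(\zeta,y)=\lim_j\psi_j(\zeta,y)$ exists for \emph{every} $y\in D$, and $e^{-t\zeta}\Psi(\zeta,y)$ is a solution. Thus $\Psi(\zeta,\cdot)\in C^{2,\eta}_{\mathrm{loc}}(D)$ and $\LL\Psi(\zeta,\cdot)=\zeta\Psi(\zeta,\cdot)$. Also $\Psi(\zeta,y_0)=1$, and \eqref{eq:harnack} with $z=y$ gives $e^{-\zeta}\le C\Psi(\zeta,y)$. Hence $\Psi(\zeta,\cdot)\in C_{\LL-\zeta}(D)$ and $Z\subset\Sp$. On the null set $\Sp\setminus Z$ we choose the selection arbitrarily. Since $\Psi(\cdot,y)=\dd\nu_y/\dd\nu$ for each $y$, formula \eqref{eq:bern} becomes \eqref{eq:mix}.

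\smallskip
It remains to check Bochner integrability. On $Z\times D$ the function $\Psi$ is Borel in $\zeta$ and continuous in $y$, and $(\LL+c)\Psi=(\zeta+c)\Psi\ge0$. By \eqref{eq:locmax} and Tonelli's theorem,
\[
\int\sup_K\Psi(\zeta,\cdot)\,\nu(\dd\zeta)\le C\int_{K'}u(0,y)\,\dd y<\infty.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(i).} Combine Theorem \ref{thm:widder}(i) with Proposition \ref{prop:ito}.

\smallskip\noindent
\emph{(ii).} If $h$ is represented by a pairing, then (i) provides a local FPP with initial datum $h$. Conversely, let $U^u$ be a local FPP with $u(0,\cdot)=h$. By Proposition \ref{prop:ito} and Theorem \ref{thm:widder}(iii), $u=u_{\Psi,\nu}$ for some pairing. This pairing represents $h$, and by Theorem \ref{thm:widder}(ii) no other pairing does. So $U^u$ is unique and is given by \eqref{eq:fpp}.

\smallskip\noindent
\emph{(iii).} Let $u$ be a positive solution. Then $U^u$ is a local FPP by Proposition \ref{prop:ito}, so by hypothesis $u=u_{\Psi,\nu}$ for some pairing. Since $\Sp\subset[-c_0,\infty)$, we obtain $u(s,y)\le e^{c_0s}u(0,y)$, which is (H).
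\end{proof}

\section{Discussion of the assumptions}\label{sec:disc}

The link between (H) and the product form of minimal solutions is the subject of \cite{Mur93}, and part (iii) of Theorem \ref{thm:main} is in the same spirit. Minimal solutions on general domains are known to behave differently; see Burdzy and Salisbury \cite{BS99}. Below we verify (H) in the uniformly elliptic case and give explicit examples within the market model where it fails.

\subsection{Uniformly elliptic operators}

\begin{proof}[Proof of Proposition \ref{prop:suff}]
In the coordinates around $y$, apply \eqref{eq:harnack} with $G$ the unit ball, $z=0$ and $\KK=\{(s,0)\}$. This gives $u(s,y)\le Cu(0,y)$, with $C$ depending only on $\Lambda$, $k$ and $s$. For the last assertion, compose the given diffeomorphism with translations of $\rr^k$.
\end{proof}

The proof of \cite[Theorem 3.4]{ASS18} transfers the argument of \cite{NT17} from $\rr^k$ to subdomains of $D$. The uniformity in $y$ just used is lost in this transfer, because the local Harnack constant degenerates at the boundary of a subdomain.

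\subsection{Example: a Jacobi factor model}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Take $n=k=d_W=d_B=1$, $\mu=0$, $\sigma=1$, $\rho=0$, $D=(-1,1)$, $y_0=0$ and
\[
\dd Y_t=-3Y_t\,\dd t+\sqrt{2(1-Y_t^2)}\,\dd B_t.
\]
The coefficients are smooth in $D$, and the scale density $(1-y^2)^{-3/2}$ is integrable at neither endpoint. So the solution is unique and never leaves $D$ \cite[Chapter 5, Proposition 5.22]{KS91}. We have $p=0$, $q=1$ and $\LL=(1-y^2)\partial_{yy}-3y\,\partial_y$, and all three assumptions hold.

In the coordinate $z=\arccos y\in(0,\pi)$ the operator is $\LL=\partial_{zz}+2\cot z\,\partial_z$, whence
\begin{equation}\label{eq:conj}
(\LL-1)\frac{w}{\sin z}=\frac{\partial_{zz}w}{\sin z}.
\end{equation}
Each positive solution $w$ of $\partial_tw+\partial_{zz}w=0$ on $[0,\infty)\times(0,\pi)$ thus yields a positive solution $u=e^{-t}w/\sin z$ of \eqref{eq:pde}, and so a local FPP by Proposition \ref{prop:ito}.

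\smallskip\noindent
\emph{(i).} We use a complex translate of the heat kernel, in the manner of the classical non-uniqueness examples of Tychonoff type. Let $w_1=1$ and
\[
w_2=1+\operatorname{Re}\Big(t^{-1/2}e^{(z+4\mathrm i)^2/(4t)}\Big)=1+t^{-1/2}e^{(z^2-16)/(4t)}\cos\frac{2z}{t}.
\]
Both solve $\partial_tw+\partial_{zz}w=0$. For $z\in(0,\pi)$ we have $|w_2-1|\le t^{-1/2}e^{-1/t}<1$, and $w_2-1$ tends to $0$ with all its derivatives as $t\downarrow0$. The two local FPPs are different and share the initial datum $h(y)=(1-y^2)^{-1/2}$. By \eqref{eq:conj}, $h\in C_{\LL-1}(D)$, so $h$ is represented by a pairing with $\nu=\delta_1$.

\smallskip\noindent
\emph{(ii).} Take the positive solution $w_3=1+e^{-z}\cos(z+2t)$, for which $h=(1+e^{-z}\cos z)/\sin z$. If a pairing represented $h$, then \eqref{eq:moments} for $j=0,1,2$ and \eqref{eq:conj} would give
\[
0\le\int_\Sp(\zeta-1)^2\,\Psi(\zeta,\cdot)\,\nu(\dd\zeta)=(\LL-1)^2h=-4e^{-z}\cot z.
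\]
This is false for $z<\pi/2$.
\end{proof}

\begin{remark}
Taking $D=\rr^k$ does not remove the need for (H). On $D=\rr$ let $N(y)=(1+y^2)^2+2y+1\ge1$, and take $a=2(1+y^2)/N$, $b=1-2/N$ and $P=0$, with $\mu$, $\sigma$, $\rho$ as above. The three assumptions hold, and differentiation shows that $u=5+e^{\arctan y}\cos(t-y)$ is a positive solution. Its initial datum satisfies $(\LL^2h)(0)=\partial_t^2u(0,0)=-1$, so by \eqref{eq:moments} no pairing represents it.
\end{remark}

\subsection{Positivity of the factor term}\label{sec:pos}

Finally, we check that the convention $u>0$ in \eqref{eq:form} costs nothing under Assumptions \ref{as:model}, \ref{as:eve} and \ref{as:L}. Suppose that $\gamma^\gamma\frac{x^{1-\gamma}}{1-\gamma}g(t,Y_t)$ is a local FPP, where $g\in C^{1,2}([0,\infty)\times D)$ is real-valued. By Definition \ref{def:fpp}(i), the path $(t,Y_t)$ almost surely stays in the open set $\{g>0\}$, so $g\ge0$ by full support. The proof of Proposition \ref{prop:ito} shows that $u=g^{1/q}$ solves \eqref{eq:pde} on $\{g>0\}$. Define $E$ by
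\[
\dd E_t=E_t\big(P(Y_t)\,\dd t+\Gamma\lambda(Y_t)^T\dd W_t\big),\qquad E_0=1.
\]
For a $C^{1,2}$ function $f$, the drift of $E_tf(t,Y_t)$ is $E_t(\partial_tf+\LL f)(t,Y_t)$. In particular, $E_tu(t,Y_t)$ is a positive local martingale.

Given $(t_1,y_1)$, choose $T>t_1$ and a smooth curve $\beta:[0,T]\to D$ with $\beta(t_1)=y_1$ and $u(T,\beta(T))>0$. Put $\phi=r^2-|y-\beta(t)|^2$ and $v=e^{\ell t}\max(\phi,0)^3$. We take $r$ so small that the tube $\{\phi\ge0\}$ lies in $[0,T]\times D$ and $u(T,\cdot)>0$ on its final section. In the tube,
\[
\partial_tv+\LL v=e^{\ell t}\phi\,\Big((\ell+P)\phi^2+3\phi\,(\partial_t+\LL-P)\phi+3\nabla_y\phi^Ta\nabla_y\phi\Big).
\]
This is non-negative for large $\ell$: the last term dominates where $\phi$ is small, and the first dominates elsewhere. Choose $\varepsilon>0$ with $u(T,\cdot)\ge\varepsilon v(T,\cdot)$. As $v$, $\lambda$ and $P$ are bounded, $E_t(u-\varepsilon v)(t,Y_t)$ is a supermartingale on $[0,T]$, conditionally on $Y_0$, and its terminal value is non-negative. By full support and continuity, $u\ge\varepsilon v$ on $[0,T]\times D$. Hence $g(t_1,y_1)>0$.

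\end{document}
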